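# Continuous η-Monotone Mappings Need Not Be Maximal: A Limit to Existence Theorems for Mixed Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolvent methods for mixed quasi-variational inequalities assume that an η-monotone mapping is maximal. When $\eta(u,v)=u-v$, Minty's theorem shows that every continuous, everywhere defined monotone mapping is maximal. We show that this fails as soon as the Lipschitz constant τ of η is allowed to exceed its strong monotonicity constant δ. For all $0<\delta<\tau$ and every infinite-dimensional real Hilbert space, we construct a continuous kernel η with these constants and a Hölder continuous, strongly η-monotone mapping that has no zero and is not maximal. Its Hölder exponent is an absolute constant times $(\tau-\delta)/(\tau+\delta)$, which is the largest possible order.

*Key words and phrases:* Mixed quasi-variational inequality, Maximal η-monotone mapping, Minty's theorem, Hölder continuity, Counterexample.

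*2020 Mathematics Subject Classification.* 47H05; 47H10; 49J40.

## 1. Introduction

Much of the existence theory for variational inclusions rests on a theorem of Minty [9]: if $A$ is a continuous monotone mapping of a Hilbert space into itself, then $I+\lambda A$ is onto for every $\lambda>0$. Neither compactness nor a Lipschitz condition is needed. Martin [8] proved the corresponding result for continuous accretive mappings in Banach spaces.

Huang and Fang [2] studied mappings that are monotone with respect to a kernel $\eta(u,v)$ in place of $u-v$. They took surjectivity of $I+\lambda A$ as the definition of maximality, and showed that the resolvent is $\tau/\delta$-Lipschitz when η is δ-strongly monotone and τ-Lipschitz. Jin [4] used this resolvent to solve generalized nonlinear mixed quasi-variational inequalities without compactness. His theorems require one mapping to be maximal η-monotone and the remaining data to be Lipschitz continuous. Minty's theorem suggests that continuity might replace maximality, at least when $\tau/\delta$ is close to 1.

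We show that it cannot, for any ratio $\tau/\delta>1$. The main step is Theorem 4.1. For every $\theta\in(0,1)$ it gives a Hölder continuous mapping $F$ of an infinite-dimensional Hilbert space into its *unit sphere* such that
$$\langle Fu-Fv,u-v\rangle\ge-\theta\|Fu-Fv\|\,\|u-v\|,\qquad \langle Fu,u\rangle\ge-\theta .$$
Thus $F$ misses monotonicity by an arbitrarily small angle, yet $I+F$ stays away from zero. From $F$ we obtain a kernel and an instance of Jin's problem with no solution. We also include a short complementary argument showing that any Hölder exponent above $(\tau-\delta)/(\tau+\delta)$ forces maximality. The regularity of our examples is therefore optimal up to an absolute factor in the exponent.

The construction uses one nonelementary ingredient, the Lipschitz mappings without approximate fixed points of Lin and Sternfeld [7], whose work extends that of Benyamini and Sternfeld [1]. Those mappings cannot themselves be counterexamples, since Lipschitz η-monotone mappings are maximal. The closest earlier example known to us is the continuous, expansive, nonsurjective mapping with which Ives and Preiss [3] answered a question of Nirenberg. Their problem concerns expansivity of a single mapping. Our angle condition makes all the mappings $I+\lambda F$, $\lambda>0$, expansive up to the common factor $\sqrt{1-\theta^2}$. In finite dimensions, obtuse angle conditions of this kind do lead to invertibility; see Kovalev and Onninen [6].

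## 2. Preliminaries

Let $H$ be a real Hilbert space. Given $S,T,g:H\to H$, $N:H\times H\to H$ and $M:H\times H\to2^H$, problem (2.3) of [4] asks for $u\in H$ such that
$$0\in N(Su,Tu)+M(g(u),u).\tag{2.1}$$

**Definition 2.1.** Let $0<\delta\le\tau$. A mapping $\eta:H\times H\to H$ is a *$(\delta,\tau)$-kernel* if, for all $u,v\in H$,
$$\langle\eta(u,v),u-v\rangle\ge\delta\|u-v\|^2,\qquad\|\eta(u,v)\|\le\tau\|u-v\|.$$
These are the strong monotonicity and Lipschitz conditions on η in [2, 4].

**Definition 2.2.** A mapping $A:H\to H$ is

(i) *η-monotone* if $\langle Au-Av,\eta(u,v)\rangle\ge0$ for all $u,v$;

(ii) *strongly η-monotone* if this expression is at least a fixed positive multiple of $\|u-v\|^2$;

(iii) *maximal η-monotone* if it is η-monotone and $I+\lambda A$ is onto for every $\lambda>0$;

(iv) *ν-Hölder* if, for some $\Lambda>0$, $\|Au-Av\|\le\Lambda\|u-v\|^\nu$ whenever $\|u-v\|\le1$.

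**Lemma 2.1** ([7]). *Every noncompact closed bounded convex subset $D$ of a Banach space admits a Lipschitz mapping $f_0:D\to D$ with $\inf_{x\in D}\|x-f_0(x)\|>0$.*

The next lemma is the resolvent estimate of [2], followed by the usual continuation argument.

**Lemma 2.2.** *Let $A:H\to H$ be η-monotone for a $(\delta,\tau)$-kernel η. Then*
$$\|u-v+\lambda(Au-Av)\|\ge(\delta/\tau)\|u-v\|\qquad(\lambda>0).$$
*If $I+\lambda A$ is onto for one $\lambda>0$, then it is onto for all $\lambda>0$.*

*Proof.* The inequality follows by pairing with $\eta(u,v)$. Suppose that $J=(I+\lambda A)^{-1}$ is defined on $H$. The equation $u+\lambda'Au=z$ is equivalent to
$$u=J\big((\lambda/\lambda')z+(1-\lambda/\lambda')u\big).$$
The right side is a contraction in $u$ when $|1-\lambda/\lambda'|<\delta/\tau$. Finitely many such steps reach any positive parameter. □

Write $\mathbb R_+e$ for the ray $\{te:t\ge0\}$.

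**Lemma 2.3.** *Let $e,e'$ be unit vectors, and let $w,w'$ lie within distance $R$ of $\mathbb R_+e$ and $\mathbb R_+e'$, respectively. Put $s=\langle e,w\rangle$ and $s'=\langle e',w'\rangle$. Then, for all $\mu,\mu'\ge0$,*
$$\big\|w-\|w\|e\big\|\le2R,\qquad\langle e-e',w-w'\rangle\ge-4R,\tag{2.2}$$
$$|\mu s-\mu's'|\le\|\mu w-\mu'w'\|+2R\|\mu e-\mu'e'\|,\tag{2.3}$$
$$\langle\mu e-\mu'e',\mu w-\mu'w'\rangle=(\mu-\mu')(\mu s-\mu's')+\mu\mu'\langle e-e',w-w'\rangle.\tag{2.4}$$

*Proof.* The first inequality follows from the triangle inequality. Since $\langle e-e',e'\rangle\le0$, we have $\langle e-e',w'\rangle\le R\|e-e'\|$. Adding the symmetric inequality completes (2.2). Next,
$$\mu s-\mu's'=\langle e,\mu w-\mu'w'\rangle+\mu'\langle e-e',w'\rangle,$$
and $\mu'\|e-e'\|\le\|\mu e-\mu'e'\|+|\mu-\mu'|\le2\|\mu e-\mu'e'\|$. By symmetry, (2.3) follows. Expanding both sides proves (2.4). □

## 3. Iterative Construction

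The mapping $u\mapsto u/\|u\|$ is monotone and has a single singularity. The idea is to exchange this singularity, at the cost of a small loss of monotonicity, for infinitely many similar ones of slightly smaller total weight. Repeating the exchange at all scales removes the singularities altogether.

From now on, $C$ and $c$ denote positive absolute constants that may change from line to line. Let
$$Y=\ell_2(\{1,2,\dots\})\oplus\ell_2(\{0,1,2,\dots\}).$$
We write its elements as $y=(a,r)$ or $\xi=(x,m)$, and put $\bar m=(m_j)_{j\ge1}$. Let $Y_+$ consist of the elements whose second component has nonnegative coordinates, and let $\Sigma_+$ be the set of unit vectors in $Y_+$. Define $q:Y\to Y$ by $q(x,m)=(a,r)$, where
$$a_j=x_j+m_j,\quad r_j=\min\{-x_j,m_j\}\quad(j\ge1),\qquad r_0=\min\{0,m_0-\tfrac12\}.$$
Note that $\|q(\xi)\|\le2$ on $\Sigma_+$.

**Lemma 3.1.** *The mapping $q$ is monotone. For every $y=(a,r)\in Y_+$ there are a unique $t\ge0$ and a unique unit vector $\xi=(x,m)=:\Phi(y)$ such that*
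$$y=t\xi+q(\xi).\tag{3.1}$$
*Moreover, $\xi\in\Sigma_+$, $\langle\xi,y\rangle\ge0$, and $r_j\le(1+t)m_j$ for all $j\ge0$. For an absolute constant $C_1$,*
$$\|\Phi(y)-\Phi(y')\|\le C_1\frac{\|y-y'\|}{1+\|y\|}\qquad(y,y'\in Y_+).\tag{3.2}$$

*Proof.* The planar mapping $(x,m)\mapsto(x+m,\min\{-x,m\})$ is continuous and is linear on each side of the line $x+m=0$, with matrices
$$\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
Both have positive semidefinite symmetric part, so $q$ is monotone. After adding $tI$ with $t\ge0$, both matrices have positive determinant and an inverse of norm at most $3/(1+t)$. The resulting planar mapping is therefore a bijection whose inverse has this Lipschitz constant.

Put $z=(a,(r_j)_{j\ge1})$ and $\zeta=(x,\bar m)$. The equations of (3.1) with $j\ge1$ say that $\zeta=R_tz$, where $R_t$ is $3/(1+t)$-Lipschitz and $R_t0=0$. Since $R_{t'}z=R_t(z+(t-t')R_{t'}z)$,
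$$\|R_tz-R_{t'}z\|\le\frac{3|t-t'|}{1+t}\|R_{t'}z\|.\tag{3.3}$$
We also use the identity
$$2\langle tv-t'v',v-v'\rangle=(t+t')\|v-v'\|^2+(t-t')(\|v\|^2-\|v'\|^2).\tag{3.4}$$
For $v=R_tz$ and $v'=R_{t'}z$, monotonicity makes its left side nonpositive. Hence $\|R_tz\|$ is nonincreasing in $t$.

The remaining equation of (3.1) is
$$r_0=tm_0+\min\{0,m_0-\tfrac12\}.\tag{3.5}$$
For $t>0$ its solution is $m_0(t)=\max\{r_0/t,(r_0+\frac12)/(1+t)\}$. The function $\|R_tz\|^2+m_0(t)^2$ is continuous on $(0,\infty)$ and tends to 0 at infinity. If it takes the value 1, then (3.1) is solved. Otherwise it stays below 1, which forces $r_0=0$ and $\|R_0z\|^2\le3/4$. In that case take $t=0$ and $m_0=(1-\|R_0z\|^2)^{1/2}$.

For any solution, (3.5) gives $m_0\ge0$ and $r_0\le tm_0$. For $j\ge1$ we have $0\le r_j\le(1+t)m_j$. Thus $\xi\in\Sigma_+$. Also $\langle\xi,y\rangle=\langle\zeta,z\rangle+m_0r_0\ge0$, because the planar mapping is monotone and fixes the origin.

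Now take solutions $(t,\xi)$ and $(t',\xi')$ for $y$ and $y'$, labelled so that $t\ge t'$, and put $d=\|y-y'\|$. We claim that
$$\|\xi-\xi'\|\le Cd/(1+t).\tag{3.6}$$
If $m_0'<1/4$, then (3.5) gives $t'\ge1$. By (3.4) and monotonicity, $\langle y-y',\xi-\xi'\rangle\ge\frac12(1+t)\|\xi-\xi'\|^2$, and (3.6) follows.

If $m_0'\ge1/4$, we use $\|\zeta\|\le\|R_tz'\|+3d/(1+t)\le\|\zeta'\|+3d/(1+t)$. Since $\xi$ and $\xi'$ are unit vectors, this gives $m_0'-m_0\le24d/(1+t)$. The right side of (3.5) is nondecreasing and $(1+t)$-Lipschitz in $m_0$, so
$$d\ge r_0-r_0'\ge(t-t')m_0'-24d.$$
Thus $t-t'\le100d$, and (3.3) yields $\|\zeta-\zeta'\|\le303d/(1+t)$. Finally, $|m_0-m_0'|\le8\|\zeta-\zeta'\|$, which proves (3.6).

Uniqueness follows from (3.6). So does (3.2), because $\|y\|,\|y'\|\le t+2$. □

We next perturb Φ. Apply Lemma 2.1 to $D=\{v\in\ell_2:v_j\ge0,\ \|v\|\le1/2\}$, and let $f$ be $f_0$ composed with the metric projection onto $D$. The projection is nonexpansive and fixes $D$. Hence $f:\ell_2\to D$ is Lipschitz and
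$$\|v-f(v)\|\ge c\qquad(v\in\ell_2).\tag{3.7}$$
We fix $f$ once and for all, so that its constants are absolute. For $\xi=(x,m)\in\Sigma_+$ put
$$p(\xi)=\big(0,\,(2m_0,\ \bar m+f(\bar m))\big)\in Y_+.$$
Then $p$ is Lipschitz and $\|p(\xi)\|\le3$. Fix $\kappa_0\in(0,1/3]$ with $C_1\kappa_0\operatorname{Lip}(p)\le1/2$, and let $0<\kappa\le\kappa_0$.

Call a pair $(y,\xi)\in Y\times\Sigma_+$ *admissible* if
$$r_j\ge-\kappa m_j\quad(j\ge0),\qquad\xi=\Phi(y+\kappa p(\xi)).$$
The first condition ensures that $y+\kappa p(\xi)\in Y_+$.

**Lemma 3.2.** *There are absolute constants $C_0\ge\max\{1,C_1\}$ and $c_0\in(0,1)$ with the following property. Let $(y,\xi)$ and $(y',\xi')$ be admissible, and put $s=\langle\xi,y\rangle$, $s'=\langle\xi',y'\rangle$. Then:*

(i) *$s\ge-3\kappa$, and for some $t\ge0$ we have $\|y-t\xi\|\le3$ and $|r_j|\le(1+t)m_j$ for all $j$;*

(ii) $\langle\xi-\xi',y-y'\rangle\ge-C\kappa\|\xi-\xi'\|^2$;

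(iii) *for all $\mu,\mu'\ge0$,*
$$\|\mu\xi-\mu'\xi'\|+|\mu s-\mu's'|\le C_0\big(|\mu-\mu'|+\|\mu y-\mu'y'\|\big);$$

(iv) $\displaystyle Q:=\sum_{j:\,m_j>0}\frac{m_j^4}{m_j^2+r_j^2}\le\frac1{1+c_0(\kappa^2+s^2)}.$

*Proof.* We have $y=t\xi+q(\xi)-\kappa p(\xi)$ with $t\ge0$. Statement (i) follows from Lemma 3.1 and admissibility. Statement (ii) follows from (3.4), the monotonicity of $q$ and the Lipschitz continuity of $p$.

By (3.2) and the choice of $\kappa_0$, we have $\|\xi-\xi'\|\le4C_1\|y-y'\|/(1+\|y\|)$. Since $\mu'(y-y')=\mu y-\mu'y'-(\mu-\mu')y$, it follows that
$$\mu'\|\xi-\xi'\|\le4C_1\big(\|\mu y-\mu'y'\|+|\mu-\mu'|\big).$$
This bounds the first term in (iii), and (2.3) with $R=3$ then bounds the second.

To prove (iv), suppose first that $t\ge8$. From $tm_j\le|r_j|+|r_j-tm_j|$ we get, for $m_j>0$,
$$\frac{tm_j^2}{(m_j^2+r_j^2)^{1/2}}\le m_j+|r_j-tm_j|.$$
Hence $Q\le16/t^2$. Since $|s|\le t+3$ and $t^2/16\ge1+3t^2/64$, this gives (iv).

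Now let $t<8$, and put $E=\|x\|+\|r\|$. By (i),
$$1-Q=\|x\|^2+\sum_{m_j>0}\frac{m_j^2r_j^2}{m_j^2+r_j^2}\ge\|x\|^2+\frac{\|r\|^2}{82}\ge cE^2,$$
and $|s|\le\|a\|\|x\|+\|r\|\le11E$. It remains to prove that $\kappa\le CE$. Because $|\min\{-x_j,m_j\}|\le|x_j|$, the equations for $r$ give
$$\|(t-\kappa)\bar m-\kappa f(\bar m)\|\le E,\qquad r_0=(t-2\kappa)m_0+\min\{0,m_0-\tfrac12\}.$$
If $m_0<1/2$ and $t\ge2\kappa$, then $\|\bar m\|>\sqrt3/2$, so $E\ge\kappa(\sqrt3-1)/2$.

In all other cases $|t-2\kappa|\le2|r_0|$. This is clear if $m_0\ge1/2$. If $m_0<1/2$ and $t<2\kappa$, it follows from
$$-r_0=(2\kappa-t)m_0+(\tfrac12-m_0)\ge\tfrac12(2\kappa-t).$$
Consequently $\kappa\|\bar m-f(\bar m)\|\le3E$, and (3.7) finishes the proof. □

Fix an absolute constant $\varepsilon>0$ such that
$$C_0\sqrt\varepsilon\le\tfrac14,\qquad2\varepsilon^2\le c_0.\tag{3.8}$$
It is essential that ε does not depend on κ. Let $H$ be infinite-dimensional, and fix an isometric identification
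$$H=\ell_2(\{1,2,\dots\})\oplus\bigoplus_{j\ge0}H,\qquad u=(a,(w_j)_{j\ge0}).$$
We construct $F$ by two Picard iterations. The first produces the function that will equal $\langle Fu,u\rangle$.

**Lemma 3.3.** *There is a function $s:H\to\mathbb R$ with $|s(u)-\|u\||\le C_0$ such that to every $u\in H$ one can assign an admissible pair $(y,\xi)=((a,r),(x,m))$ and points $u_j\in H$, $j\ge0$, satisfying*
$$u=\big(a,(\varepsilon m_ju_j)_j\big),\qquad r_j=\varepsilon m_js(u_j),\qquad s(u)=\langle\xi,y\rangle.\tag{3.9}$$

*Proof.* For $s:H\to\mathbb R$, put $s_\mu(u)=\mu s(u/\mu)$ when $\mu>0$, and $s_0(u)=\|u\|$. Let $\mathcal S$ be the set of functions $s\ge-3\kappa$ such that $\mu\mapsto s_\mu(u)$ is $C_0$-Lipschitz on $[0,\infty)$ for each $u$. This set contains the norm, and each of its members is within $C_0$ of the norm. It is complete in the uniform metric.

Given $s\in\mathcal S$ and $u=(a,(w_j))$, define
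$$y(\xi)=\big(a,(s_{\varepsilon m_j}(w_j))_j\big)\qquad(\xi=(x,m)\in\Sigma_+).$$
This vector lies within $\varepsilon C_0$ of $(a,(\|w_j\|)_j)$ and is $\varepsilon C_0$-Lipschitz in ξ. Also $s_{\varepsilon m_j}(w_j)\ge-3\kappa\varepsilon m_j\ge-\kappa m_j$. Hence $\xi\mapsto\Phi(y(\xi)+\kappa p(\xi))$ maps $\Sigma_+$ into itself, with Lipschitz constant at most $\varepsilon C_0^2+1/2<1$. Its unique fixed point determines an admissible pair $(y,\xi)$. Set
$$(\mathcal Ts)(u)=\langle\xi,y\rangle.$$

We check that $\mathcal Ts\in\mathcal S$. Lemma 3.2(i) gives $\mathcal Ts\ge-3\kappa$ and $|(\mathcal Ts)(u)-\|u\||\le6+\varepsilon C_0$. In particular, $(\mathcal Ts)_\mu(u)\to\|u\|$ as $\mu\to0$. For $\mu,\mu'>0$, let $(y,\xi)$ and $(y',\xi')$ be the pairs belonging to $u/\mu$ and $u/\mu'$. Then $\mu y=(a,(s_{\varepsilon\mu m_j}(w_j))_j)$, and similarly for $\mu'y'$. Therefore
$$\|\mu y-\mu'y'\|\le\varepsilon C_0\|\mu\xi-\mu'\xi'\|.$$
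Since $\varepsilon C_0^2\le1$, Lemma 3.2(iii) gives $|(\mathcal Ts)_\mu(u)-(\mathcal Ts)_{\mu'}(u)|\le C_0|\mu-\mu'|$, as required.

For $s,\tilde s\in\mathcal S$ and a common point $u$, the corresponding pairs satisfy
$$\|y-\tilde y\|\le\varepsilon C_0\|\xi-\tilde\xi\|+\varepsilon\|s-\tilde s\|_\infty.$$
Lemma 3.2(iii) with $\mu=\mu'=1$ now gives $\|\mathcal Ts-\mathcal T\tilde s\|_\infty\le\varepsilon C_0\|s-\tilde s\|_\infty$. Thus $\mathcal T$ has a fixed point $s$.

For this $s$, put $u_j=w_j/(\varepsilon m_j)$ when $m_j>0$. When $m_j=0$, Lemma 3.2(i) gives $\|w_j\|=r_j=0$, and we put $u_j=0$. Then (3.9) holds. □

Define
$$V(u)=(1+\varepsilon^2s(u)^2)^{-1/2},\qquad\beta=(1+c_0\kappa^2)^{-1/2},\qquad\pi(u)=\frac u{\max\{1,\|u\|\}}.$$
By (3.9), Lemma 3.2(iv) and (3.8),
$$\sum_jm_j^2V(u_j)^2=Q\le\frac1{1+c_0\kappa^2+c_0s(u)^2}\le\beta^2V(u)^2.\tag{3.10}$$

**Lemma 3.4.** *There is a mapping $F$ of $H$ into its unit sphere such that, in the notation of Lemma 3.3,*
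$$Fu=\big(x,(m_jFu_j)_j\big),\tag{3.11}$$
$$\operatorname{dist}(u,\mathbb R_+Fu)\le4,\qquad\|Fu-\pi(u)\|\le12V(u),\qquad\langle Fu,u\rangle=s(u).\tag{3.12}$$

*Proof.* Let $\mathcal F$ be the set of all sphere-valued mappings satisfying the first inequality in (3.12). No continuity is required, so $\mathcal F$ is nonempty. We have $V(u)\ge1/(2+\|u\|)$. Hence, by (2.2), every $F\in\mathcal F$ satisfies
$$\|Fu-\pi(u)\|\le\min\{2,8/\|u\|\}\le12V(u),\qquad\|u-s(u)Fu\|\le8+C_0.$$
It follows that $\sup_u\|Fu-\tilde Fu\|/V(u)$ is a finite, complete metric on $\mathcal F$.

Let $(\mathcal UF)u$ be the right side of (3.11). It is a unit vector. With $t$ as in Lemma 3.2(i),
$$u-t(\mathcal UF)u=\big(a-tx,((r_j-tm_j)Fu_j)_j\big)+\big(0,(\varepsilon m_j(u_j-s(u_j)Fu_j))_j\big).$$
The norm of this vector is at most $3+\varepsilon(8+C_0)\le4$, so $\mathcal U$ maps $\mathcal F$ into itself. By (3.10), $\mathcal U$ is a contraction with constant $\beta<1$. Let $F$ be its fixed point.

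Finally, the bounded function $b(u)=\langle Fu,u\rangle-s(u)$ satisfies $b(u)=\varepsilon\sum_jm_j^2b(u_j)$, by (3.9) and (3.11). Hence $b=0$. □

## 4. Main Results

We first show that $F$ is nearly monotone and Hölder continuous.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for every infinite-dimensional real Hilbert space $H$ and every $\theta\in(0,1)$, some mapping $F:H\to H$ satisfies, for all $u,u'\in H$,*
$$\|Fu\|=1,\qquad\langle Fu,u\rangle\ge-\theta,\tag{4.1}$$
$$\langle Fu-Fu',u-u'\rangle\ge-\theta\|Fu-Fu'\|\,\|u-u'\|,\tag{4.2}$$
$$\|Fu-Fu'\|\le C\|u-u'\|^{c\theta^2}.\tag{4.3}$$

*Proof.* Take $F$ from Lemma 3.4, with κ to be chosen at the end. Fix $u\ne u'$, and put
$$d=\|u-u'\|,\qquad B=\|Fu-Fu'\|.$$

*Step 1: estimates at each level.* For finite words σ in the nonnegative integers, define $u_\emptyset=u$ and $u_{\sigma j}=(u_\sigma)_j$. Let $(y_\sigma,\xi_\sigma)=((a_\sigma,r_\sigma),(x_\sigma,m_\sigma))$ be the pair assigned to $u_\sigma$. Define weights by $\mu_\emptyset=1$ and $\mu_{\sigma j}=\mu_\sigma(m_\sigma)_j$. By induction and (3.10),
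$$\sum_{|\sigma|=k}\mu_\sigma^2\le1,\qquad\sum_{|\sigma|=k}\mu_\sigma^2V(u_\sigma)^2\le\beta^{2k}.\tag{4.4}$$
Primes denote the same objects for $u'$. For any scalar or vector quantity $h$ attached to points of $H$, write $h_\sigma$ for its value at $u_\sigma$, and set
$$[h]_k=\Big(\sum_{|\sigma|=k}\|\mu_\sigma h_\sigma-\mu'_\sigma h'_\sigma\|^2\Big)^{1/2}.$$
Thus $[u]_0=d$, $[F]_0=B$, $[1]_0=0$, and $[1]_k\le[F]_k$. Equations (3.9) and (3.11) give
$$[u]_k^2=[a]_k^2+\varepsilon^2[u]_{k+1}^2,\qquad[F]_k^2=[x]_k^2+[F]_{k+1}^2,$$
$$[y]_k^2=[a]_k^2+\varepsilon^2[s]_{k+1}^2,\qquad[\xi]_k^2=[x]_k^2+[1]_{k+1}^2.$$
From these identities and from (2.3) with $R=4$,
$$[u]_k\le\varepsilon^{-k}d,\qquad[\xi]_k\le[F]_k\le B,\qquad[s]_k\le\varepsilon^{-k}d+8B.\tag{4.5}$$

Put $z_k=\max\{[\xi]_k,[s]_k\}$ and $z_{-1}=0$. Lemma 3.2(iii) gives
$$z_k\le C_0([1]_k+[y]_k)\le C_0\big(z_{k-1}+\varepsilon z_{k+1}+\varepsilon^{-k}d\big).$$
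Let $Z_K=(\sum_{k=0}^K\varepsilon^kz_k^2)^{1/2}$. Multiplying by $\varepsilon^{k/2}$ and applying Minkowski's inequality, we obtain
$$Z_K\le C_0\big(2\sqrt\varepsilon\,Z_K+\varepsilon^{K/2+1}z_{K+1}+2\varepsilon^{-K/2}d\big).$$
By (3.8) and (4.5), this implies $Z_K\le C(\varepsilon^{-K/2}d+\varepsilon^{K/2+1}B)$.

Whenever $d<B$, we choose the integer $K\ge0$ for which
$$\varepsilon^{K+1}B\le d<\varepsilon^KB.\tag{4.6}$$
For this $K$,
$$Z_K\le C\sqrt{Bd}\le C\varepsilon^{K/2}B.\tag{4.7}$$

*Step 2: the angle condition.* Write $P(u,u')=\langle Fu-Fu',u-u'\rangle$. By (3.9), (3.11) and (2.4),
$$P(u,u')=\langle\xi-\xi',y-y'\rangle+\varepsilon\sum_jm_jm_j'P(u_j,u_j').$$
We apply Lemma 3.2(ii) and iterate. By (2.2), $P\ge-16$ everywhere, so (4.4) shows that the remainder after $k$ steps is at least $-16\varepsilon^k$. Also, $\mu\mu'\|\xi-\xi'\|^2\le\|\mu\xi-\mu'\xi'\|^2$ for unit vectors $\xi,\xi'$. Hence
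$$P(u,u')\ge-C\kappa\sum_{k\ge0}\varepsilon^k[\xi]_k^2.$$
If $d\ge B$, the sum is at most $2B^2\le2Bd$, by (4.5). If $d<B$, it is at most $Z_K^2+2\varepsilon^{K+1}B^2\le CBd$, by (4.5)–(4.7). In both cases
$$P(u,u')\ge-C\kappa Bd.\tag{4.8}$$

*Step 3: Hölder continuity.* Suppose that $d<B$, and let $0\le k\le K$. The vector $\mu\pi(v)$ is the projection of $\mu v$ onto the ball of radius μ about the origin. Therefore $[\pi]_k\le[u]_k+[1]_k$. By (3.12) and (4.4), $[F]_k\le[\pi]_k+24\beta^k$. Using (4.6) and (4.7), we get
$$\begin{aligned}B&\le\sum_{i<k}[x]_i+[F]_k\\&\le2\sum_{i<k}z_i+\varepsilon^{-k}d+24\beta^k\\&\le C\varepsilon^{(K-k)/2}B+24\beta^k.\end{aligned}$$
Choose an absolute integer $k_0\ge0$ with $C\varepsilon^{k_0/2}\le1/2$. If $K\ge k_0$, the choice $k=K-k_0$ gives $B\le48\beta^{K-k_0}$. The same bound is trivial if $K<k_0$, since $B\le2$. As $\beta\ge1/2$, we conclude that $B\le C\beta^{K+1}$.

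Write $\beta=\varepsilon^\gamma$, so that
$$\gamma=\frac{\log(1+c_0\kappa^2)}{2\log(1/\varepsilon)}.$$
By (4.6), $B\le C(d/B)^\gamma$, and hence
$$B\le Cd^{\gamma/(1+\gamma)}.\tag{4.9}$$
If $d\ge B$, then (4.9) follows from $B\le\min\{2,d\}$.

Finally, take $\kappa=\theta/C'$ with a sufficiently large absolute constant $C'$. Then $\kappa\le\kappa_0$, the bound $s\ge-3\kappa$ gives (4.1), and (4.8) gives (4.2). Since $\gamma/(1+\gamma)\ge c\theta^2$ and $F$ is bounded, (4.9) gives (4.3). □

We now supply the kernel.

**Theorem 4.2.** *There is an absolute constant $c_*>0$ with the following property. Let $H$ be an infinite-dimensional real Hilbert space, and let $0<\delta<\tau$. Then there are a continuous $(\delta,\tau)$-kernel η, with $\eta(u,v)=-\eta(v,u)$, and a mapping $A:H\to H$ such that:*

(I) *$A$ is strongly η-monotone and is ν-Hölder with $\nu=c_*(\tau-\delta)/(\tau+\delta)$;*

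(II) *$\|Au\|\ge1/2$ for all $u$, and $\inf_u\|u+Au\|>0$;*

(III) *$I+\lambda A$ is not onto for any $\lambda>0$;*

(IV) *if $\langle x-Av,\eta(u,v)\rangle\ge0$ for all $v\in H$, then $x=Au$. Thus the graph of $A$ has no proper η-monotone extension.*

*Proof.* Put $\theta=\frac12\sqrt{1-\delta^2/\tau^2}<\frac12$, take $F$ from Theorem 4.1, and let $A=I+F$. The Hölder estimate follows from (4.3), because $4\theta^2\ge(\tau-\delta)/(\tau+\delta)$.

For $u\ne v$, put $d=\|u-v\|$. By (4.2), $\|Au-Av\|\ge\sqrt{1-\theta^2}\,d\ge d/2$. Define
$$e=\frac{u-v}d,\qquad b=\frac{Au-Av}{\|Au-Av\|},\qquad\omega=\langle b,e\rangle.$$
Adding a positive multiple of $e$ to a vector cannot increase its angle with $e$. Hence (4.2) gives $\omega\ge-\theta$. Set $\eta(u,u)=0$ and
$$\eta(u,v)=d\Big(\delta e+\sqrt{\tau^2-\delta^2}\,(b-\omega e)\Big).$$
The vector $b-\omega e$ is orthogonal to $e$ and has norm at most 1, so η is a $(\delta,\tau)$-kernel. It is antisymmetric and continuous off the diagonal. The bound $\|\eta(u,v)\|\le\tau d$ gives continuity on the diagonal.

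Since $\sqrt{\tau^2-\delta^2}\ge2\theta\delta$,
$$\langle b,\eta(u,v)\rangle\ge\delta d\big(\omega+2\theta(1-\omega^2)\big)\ge\delta d\theta/2.$$
For the last inequality, the expression is concave in ω, so it suffices to check $\omega=-\theta$ and $\omega=1$. Thus $\langle Au-Av,\eta(u,v)\rangle\ge\delta\theta d^2/4$, which proves (I).

Pairing with the unit vector $Fu$ and using (4.1) gives $\|Au\|\ge1-\theta$ and $\|u+Au\|\ge1-2\theta$. This proves (II). In particular $I+A$ is not onto, and Lemma 2.2 yields (III).

For (IV), put $h=x-Au$ and take $v=u+th$ with $t>0$. Then
$$0\le t^{-1}\langle x-Av,\eta(u,v)\rangle\le-\delta\|h\|^2+\tau\|h\|\,\|Au-Av\|.$$
Letting $t\to0$ gives $h=0$. □

**Corollary 4.3.** *Let $H$ be infinite-dimensional and $0<\delta<\tau$. The existence assertion of [4, Theorem 4.3] becomes false if the maximal η-monotone mappings $M(\cdot,t)$ are replaced by a single Hölder continuous, strongly η-monotone mapping defined on all of $H$.*

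*Proof.* Take η and $A$ from Theorem 4.2. Let $S=g=I$, $T=0$, $N(x,y)=x$ and $M(\cdot,t)=A$. In the notation of [4], one may take $\alpha=\xi=r=\mu=\nu=1$ and arbitrarily small positive $\zeta,\beta,\kappa$. Condition (4.10) of [4] then holds with $\rho=1$. Condition (4.9) of [4] holds wherever the resolvent is defined, because $M$ does not depend on $t$. But problem (2.1) reads $u+Au=0$, and has no solution. □

The next result shows that the exponent in Theorem 4.2 has the right order. Its proof follows Minty's idea [9] of using Kirszbraun's theorem [5]: a Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant.

**Proposition 4.4.** *Let η be a $(\delta,\tau)$-kernel on a real Hilbert space $H$. If $A:H\to H$ is η-monotone and ν-Hölder with $(\tau-\delta)/(\tau+\delta)<\nu\le1$, then $A$ is maximal η-monotone.*

*Proof.* We may assume that $\nu<1$. For $t>0$ let
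$$E_t=(tI+A)(H),\qquad\Delta(t)=\sup_{z\in H}\operatorname{dist}(z,E_t).$$
By Lemma 2.2 and continuity, $E_t$ is closed. It suffices to show that $\Delta(t)=0$.

Put $\chi=\nu/(1-\nu)$. For $\|u-v\|\ge1$, subdividing the segment gives $\|Au-Av\|\le2\Lambda\|u-v\|$. Hence, for $t\ge4\Lambda$ and all $u,v$,
$$\|Au-Av\|\le\tfrac t2\|u-v\|+\Lambda(2\Lambda/t)^\chi.$$
Along the iteration $u_{k+1}=(z-Au_k)/t$, the residuals $\varrho_k=\|tu_k+Au_k-z\|$ therefore satisfy $\varrho_{k+1}\le\varrho_k/2+\Lambda(2\Lambda/t)^\chi$. Thus
$$\Delta(t)\le2\Lambda(2\Lambda/t)^\chi\qquad(t\ge4\Lambda).\tag{4.10}$$

Now let $t>0$ be arbitrary, and define $J:E_t\to H$ by $J(tu+Au)=tu$. This mapping is $\tau/\delta$-Lipschitz. We claim that
$$\langle Jz-Jz',z-z'\rangle\ge-\alpha\|z-z'\|^2,\qquad\alpha=\frac{\tau-\delta}{2\delta}.\tag{4.11}$$
Let $z\ne z'$ correspond to $u,u'$. Put $\varphi=\arccos(\delta/\tau)$, and let ψ be the angle between $z-z'$ and $\eta(u,u')$. The angle between $Jz-Jz'$ and $\eta(u,u')$ is at most φ. By η-monotonicity, $\|Jz-Jz'\|\cos\varphi\le\|z-z'\|\cos\psi$; in particular $\psi<\pi/2$. If the left side of (4.11) is negative, it is consequently at least
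$$\frac{\cos\psi\cos(\psi+\varphi)}{\cos\varphi}\|z-z'\|^2\ge\frac{\cos\varphi-1}{2\cos\varphi}\|z-z'\|^2.$$
This proves (4.11).

The assumption on ν says that $\alpha<\chi$. Choose $\alpha'\in(\alpha,\chi)$. By (4.11), there is $h_0\in(0,1)$, independent of $t$, such that $I-h_0J$ is $(1+\alpha'h_0)$-Lipschitz. Extend it to $\Psi:H\to H$ with the same constant. Fix $\omega>0$ with $\omega(2+\alpha'h_0)<1$, and put $h=\omega h_0$.

The mapping $(1-\omega)I+\omega\Psi$ differs from $I$ by a contraction, so it is onto. It is $(1+\alpha'h)$-Lipschitz and maps $E_t$ onto $E_{(1-h)t}$. Therefore
$$\Delta((1-h)t)\le(1+\alpha'h)\Delta(t)\le(1-h)^{-\alpha'}\Delta(t).$$
With $t_k=t(1-h)^{-k}$, we obtain $\Delta(t)\le(t_k/t)^{\alpha'}\Delta(t_k)$. The right side tends to 0 by (4.10). □

**Remark 4.5.** Let $H$ be infinite-dimensional. Let $\nu^*(\delta,\tau)$ be the infimum of the exponents ν such that, for every $(\delta,\tau)$-kernel η, every ν-Hölder η-monotone mapping of $H$ into itself is maximal. Theorem 4.2 and Proposition 4.4 give
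$$c_*\frac{\tau-\delta}{\tau+\delta}\le\nu^*(\delta,\tau)\le\frac{\tau-\delta}{\tau+\delta}\qquad(0<\delta<\tau).$$
We have not determined the exact value of $\nu^*$.

**Remark 4.6.** Both assumptions of Theorem 4.2 are necessary. If $\delta=\tau$, then $\eta(u,v)=\delta(u-v)$, and Minty's theorem applies. If $H$ is finite-dimensional and $A$ is continuous and η-monotone, then $I+\lambda A$ is injective and has closed range, by Lemma 2.2. Its range is open by invariance of domain, so it is onto. Hence continuity implies maximality for all $(\delta,\tau)$-kernels exactly when $\delta=\tau$ or $\dim H<\infty$.

## References

[1] Y. Benyamini and Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proc. Amer. Math. Soc.*, **88** (1983), 439–445.

[2] N.J. Huang and Y.P. Fang, A new class of general variational inclusions involving maximal η-monotone mappings, *Publ. Math. Debrecen*, **62** (2003), 83–98.

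[3] D. Ives and D. Preiss, Solution to a problem of Nirenberg concerning expansive maps, *Proc. Amer. Math. Soc.*, **149** (2021), 301–310.

[4] M.M. Jin, Generalized nonlinear mixed quasi-variational inequalities involving maximal η-monotone mappings, *J. Inequal. Pure Appl. Math.*, **7**(3) (2006), Art. 114.

[5] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.*, **22** (1934), 77–108.

[6] L.V. Kovalev and J. Onninen, On invertibility of Sobolev mappings, *J. Reine Angew. Math.*, **656** (2011), 1–16.

[7] P.K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.*, **93** (1985), 633–639.

[8] R.H. Martin, Jr., A global existence theorem for autonomous differential equations in a Banach space, *Proc. Amer. Math. Soc.*, **26** (1970), 307–314.

[9] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.
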